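# SECOND-ORDER CONVERGENCE OF AN ADAPTIVE NONMONOTONIC TRUST REGION METHOD WITH PRESCRIBED MODEL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Sun proved that their trust region method with curvilinear searches satisfies $\liminf\|g_k\|=0$ when $f$ is $C^2$, the level set is bounded and the model matrices are bounded. The method can converge to a saddle point, even with exact Hessians. We keep the algorithm, with acceptance threshold $\eta<1$, and the assumptions on $f$. We prescribe the model matrices on a set of iterations that may have density zero, using one fixed sequence of matrices, a counter and a scale factor. Then, for every such $f$ and every starting point, either the algorithm stops at an exact stationary point or all its limit points are second-order stationary. No Hessian, random number or additional evaluation is used. For analytic $f$, adding one fixed sequence of matrices to the exact Hessians makes every infinite run converge to a second-order stationary point. The size of this perturbation is proportional to the safeguard parameter $\varepsilon$ of the radius, and a two-dimensional example shows that this order cannot be lowered.

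*Mathematics subject classification:* 65K05, 90C30.

*Key words:* Unconstrained optimization, Trust region method, Curvilinear search, Strict saddle point, Second-order convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable. A stationary point is *second-order stationary* if the Hessian there is positive semidefinite. Otherwise it is a *strict saddle*. Strict saddles may be degenerate and need not be isolated.

Zhou and Sun [21] solve (1.1) by combining the gradient path of Bulteau and Vial [3], the Bunch–Parlett factorization [4], an adaptive radius in the style of [20] and the nonmonotone rule of [9]. Their main result [21, Theorem 3.6] states that the gradients $g_k$ satisfy $\liminf\|g_k\|=0$ if the level set and the model matrices $B_k$ are bounded. It says nothing about curvature at the limit points.

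The classical second-order theory [6] uses asymptotically exact Hessians and a radius that does not collapse near a saddle. In [21] the radius is $O(\|g_k\|)$, so it does collapse. For radii tied to the gradient, Curtis, Lubberts and Robinson [7] and Rieussec and Bastin [17] obtain second-order results by putting the least eigenvalue of the model into the radius. Zeng et al. [19] avoid strict saddles, under additional local assumptions, with Hessian information and a forward line search. All these devices make the step much longer than the gradient near a saddle.

For steps of the order of the gradient, the results known to us leave an exceptional null set. Lee et al. [12] exclude convergence to strict saddles for almost every starting point. Muşat and Boumal extend this to a modified backtracking search [13] and to non-autonomous iterations [14]. Chen, Li and Lu [5] show that a randomized coordinate method avoids nondegenerate saddles with probability one, under a further technical condition. Other randomized methods are treated in [8, 16].

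In this paper we obtain second-order convergence for the algorithm of [21] without lengthening its steps and without any exceptional infinite run. Only the choice of $B_k$, which [21] leaves free, is restricted. Under the assumptions of [21] on $f$, and for $\eta<1$, Theorem 3.7 gives the following for every starting point whose run is infinite.

* Add a fixed *rich* sequence of matrices (Definition 2.3) to any continuous approximation of the Hessian. Then the run cannot converge to a strict saddle at which the amplitude of the sequence exceeds the approximation error by $32\kappa^4\varepsilon$. Here $\varepsilon$ is the safeguard parameter of the radius, and $\kappa$ depends only on $n$. Almost every sequence in the unit ball is rich, and one sequence serves all functions and starting points at once.
* If the sequence is restarted by a simple counter, no such saddle is even a limit point.
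* If the amplitude is also updated from function values already computed, no Hessian information is needed, and every limit point is second-order stationary.

The reason is that, for suitable indefinite models, the trial step jumps as the gradient crosses a hyperplane, and the jump leaves no room for a stable manifold. The idea of reaching second-order conditions through a dense set of probes appears in direct search [1]. Our Lemma 3.4 combines the "improve or localize" estimate (see [11]) with a growth argument over consecutive intervals of the kind used by Simon [18]. Finite blocks of iterations near a saddle are also analysed in [5].

Section 2 describes the algorithm and the model matrices. Section 3 contains the convergence analysis. Section 4 shows that smaller perturbations fail, and Section 5 concludes.

## 2. The Trust Region Algorithm and Its Model Matrices

We first recall the method of [21]. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean or spectral norm. The symmetric matrix $B_k$ is factorized as $P_kB_kP_k^T=L_kD_kL_k^T$. Put

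$$W_k=L_k^{-1}P_k,\qquad D_k=W_kB_kW_k^T,\qquad \widehat g_k=W_kg_k .$$

The only property of the factorization that we use is [21, (2.3)]: there is $\kappa\ge1$, depending only on $n$, such that

$$\|W_k\|\le\kappa,\qquad \|W_k^{-1}\|\le\kappa. \tag{2.1}$$

Let $d_1\le\dots\le d_n$ be the eigenvalues of $D_k$, let $u^1,\dots,u^n$ be orthonormal eigenvectors, and put $\widehat g_k^i=\widehat g_k^Tu^i$. By Ostrowski's theorem [10, Theorem 4.5.9], the ordered eigenvalues of $B_k$ satisfy

$$d_i=\omega_i\lambda_i(B_k)\quad\text{with}\quad \kappa^{-2}\le\omega_i\le\kappa^2. \tag{2.2}$$

The model and the radius are

$$\widehat q_k(\widehat\delta)=f_k+\widehat g_k^T\widehat\delta+\tfrac12\widehat\delta^TD_k\widehat\delta,\qquad \Delta_k=\frac{\|\widehat g_k\|}{\max\{\varepsilon,d_1\}} .$$

With $\varphi_t(d)=\int_0^te^{-sd}\,ds$, the modified gradient path is

$$\Gamma_k(\tau)=-\varphi_t(D_k)\widehat g_k,\qquad t=\frac{\tau}{1-\tau},\quad 0\le\tau<1. \tag{2.3}$$

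If $\widehat g_k^i\ne0$ for some $d_i\le0$, this curve is unbounded and is the whole path. Otherwise it has a limit $\Gamma_k(1)$. The path then ends there if $d_1\ge0$, and continues as $\Gamma_k(1)+(\tau-1)u^1$, $\tau>1$, if $d_1<0$.

Along the path the norm increases and the model decreases. The subproblem is therefore solved by the largest parameter $\tau_k$ with $\|\Gamma_k(\tau_k)\|\le\Delta_k$. In particular,

$$d_1<0\quad\Longrightarrow\quad\|\Gamma_k(\tau_k)\|=\Delta_k=\|\widehat g_k\|/\varepsilon. \tag{2.4}$$

Set $\delta_k(\tau)=W_k^T\Gamma_k(\tau)$ and

$$F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad r_k=\frac{F_k-f(x_k+\delta_k(\tau_k))}{F_k-\widehat q_k(\Gamma_k(\tau_k))}.$$

**Algorithm 2.1** (Zhou and Sun [21]).

Step 0. *Choose $x_0$, $\eta,\alpha\in(0,1)$, $\gamma\in(0,\frac12)$, $\varepsilon>0$ and an integer $M\ge0$. Set $k=0$.*

Step 1. *If $g_k=0$, stop. Otherwise choose $B_k$ and factorize it.*

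Step 2. *Compute $\tau_k$ and $r_k$.*

Step 3. *If $r_k\ge\eta$, take $\tau=\tau_k$. Otherwise take the first $\tau$ among $\tau_k,\alpha\tau_k,\alpha^2\tau_k,\dots$ with*

$$f(x_k+\delta_k(\tau))\le F_k-\gamma(1-e^{-\tau})\|\widehat g_k\|^2. \tag{2.5}$$

Step 4. *Set $x_{k+1}=x_k+\delta_k(\tau)$, increase $k$ by one and return to Step 1.*

**Remark 2.2.** The stopping tolerance is zero because we study infinite runs. We require $\eta<1$; the experiments of [21] use $\eta=0.1$. The Newton point is given the parameter $\tau=1$. It is the trial point only if it lies in the trust region, as subproblem (2.6) of [21] requires.

We now turn to the choice of $B_k$.

**Definition 2.3.** Let $J$ be a set of nonnegative integers. A bounded family $\{Z_j\}_{j\in J}$ of symmetric matrices is *rich* if the following holds. For every symmetric $Z$ with $\|Z\|\le1$, every $\theta>0$ and every $N$, there are infinitely many $j$ such that

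$$j+i\in J\quad\text{and}\quad\|Z_{j+i}-Z\|<\theta\qquad(0\le i<N).$$

An explicit example, with $J=\{0,1,2,\dots\}$, is

$$(Z_j)_{pq}=\cos(a_{pq}\sqrt j\,), \tag{2.6}$$

where the numbers $a_{pq}=a_{qp}$, $p\le q$, are rationally independent. It is rich by Kronecker's density theorem, because $\sqrt{j+1}-\sqrt j\to0$.

More generally, let $J$ be any set containing arbitrarily long intervals; it may have density zero. Then almost every family indexed by $J$ is rich, with respect to the product of the uniform measures on the unit ball. To see this, apply the second Borel–Cantelli lemma to disjoint intervals of $J$, for countably many $Z$, $\theta$ and $N$.

Fix a rich family, a number $\sigma>0$ and a continuous symmetric matrix function $H(x)$, for example $H=\nabla^2f$ or $H=0$. Put

$$\beta=16\kappa^4\varepsilon,\qquad \sigma_0=2\beta .$$

Starting from $\nu_0=0$ and this $\sigma_0$, define a counter and a scale by

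$$\nu_{k+1}=\begin{cases}\nu_k+1,&\text{if }\nu_k^2\|g_k\|\le1,\\0,&\text{otherwise,}\end{cases}\qquad \sigma_{k+1}=\max\{\sigma_k,\ \sigma_0+2\chi_k\}, \tag{2.7}$$

where

$$\chi_k=\frac{2\,|f(x_k+\delta_k(\tau_k))-f_k-g_k^T\delta_k(\tau_k)|}{\|\delta_k(\tau_k)\|^2}.$$

The function value in $\chi_k$ is already needed for $r_k$. We consider three rules.

**Rule A.** $B_k=H(x_k)+\sigma Z_k$ whenever $k\in J$.

**Rule B.** $B_k=H(x_k)+\sigma Z_{\nu_k}$ whenever $\nu_k\in J$.

**Rule C.** $B_k=\sigma_kZ_{\nu_k}$ whenever $\nu_k\in J$.

The remaining iterations are called *free*. Their matrices may be chosen in any way, provided they are uniformly bounded.

## 3. Convergence Analysis

Throughout this section the run is infinite, so $y_k:=\|g_k\|^2>0$ for all $k$. The hypotheses are those of [21].

**Assumption 3.1.** *(i) $f\in C^2(R^n)$. (ii) The set $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded. (iii) $\sup_k\|B_k\|<\infty$.*

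Put $C_0=\kappa^2/\varepsilon$. Let $\Omega$ be a closed ball containing all points within distance $C_0\max_{L(x_0)}\|\nabla f\|$ of $L(x_0)$. Let $K=\max_\Omega\|\nabla^2f\|$ and $Q=1+KC_0$. Lemmas 3.2–3.6 hold for arbitrary bounded $B_k$.

**Lemma 3.2.** *Under Assumption 3.1 (i) and (ii), the algorithm is well defined, $F_k$ is nonincreasing, the iterates lie in $L(x_0)$, the trial points lie in $\Omega$, and*

$$\|\delta_k(\tau)\|\le C_0\|g_k\|\quad(\tau\le\tau_k),\qquad \|g_{k+1}\|\le Q\|g_k\|. \tag{3.1}$$

*If (iii) also holds, there are $c_0,c_1>0$ such that, for all $k$,*

$$f_k-\widehat q_k(\Gamma_k(\tau_k))\ge c_1y_k,\qquad f_{k+1}\le F_k-c_0y_k. \tag{3.2}$$

*Proof.* Suppose inductively that $F_k\le f_0$. We have $\|\delta_k(\tau)\|\le\kappa\Delta_k\le C_0\|g_k\|$, so the trial points lie in $\Omega$ and (3.1) follows.

Let $\Lambda\ge\max\{\varepsilon,\|D_k\|\}$, $\bar t=1/(2\Lambda+4K\kappa^2)$ and $\bar\tau=\bar t/(1+\bar t)$. For $t\le\bar t$,

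$$\|\varphi_t(D_k)-tI\|\le\Lambda t^2,\qquad \|\varphi_t(D_k)\|\le2t\le1/\Lambda .$$

Hence $\tau_k\ge\bar\tau$. The derivative of the model along (2.3) with respect to $t$ is $-\|e^{-tD_k}\widehat g_k\|^2$, which is at most $-\|\widehat g_k\|^2/3$ for $t\le\bar t$. This gives the first inequality in (3.2) with $c_1=\bar t/(3\kappa^2)$.

For $\tau\le\bar\tau$, Taylor's theorem gives

$$f(x_k+\delta_k(\tau))\le f_k-t(1-\Lambda t-2K\kappa^2t)\|\widehat g_k\|^2\le f_k-\tfrac t2\|\widehat g_k\|^2 .$$

Since $\gamma(1-e^{-\tau})\le t/2$, test (2.5) holds for these $\tau$. A search therefore ends with $\tau\ge\alpha\bar\tau$. The second inequality in (3.2) follows with

$$c_0=\min\{\eta c_1,\ \gamma(1-e^{-\alpha\bar\tau})/\kappa^2\},$$

and it implies $F_{k+1}\le F_k$. Under (iii), $\Lambda$ can be chosen independently of $k$. □

By (3.2), the trial step is accepted as soon as the model error is small on one side:

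$$f(x_k+\delta_k(\tau_k))-\widehat q_k(\Gamma_k(\tau_k))\le(1-\eta)c_1y_k\quad\Longrightarrow\quad r_k\ge\eta. \tag{3.3}$$

**Lemma 3.3.** *Under Assumption 3.1 there are $C_1,C_2>0$ such that*

$$\sum_{j=k}^ly_j\le C_1(f_k-f_l)+C_2y_k\qquad(k\le l). \tag{3.4}$$

*In particular, $\sum_k\|g_k\|^2<\infty$.*

*Proof.* For each $i$ we have $F_{i+M+1}=f_{j+1}$ for some $j$ with $i\le j\le i+M$. By (3.1) and (3.2),

$$F_{i+M+1}\le F_j-c_0y_j\le F_i-c_2y_{i+M+1},\qquad c_2=c_0Q^{-2M-2}. \tag{3.5}$$

Moreover,

$$|f_{j+1}-f_j|\le(C_0+\tfrac12KC_0^2)y_j. \tag{3.6}$$

So there is a constant $C'$ such that $y_j\le C'y_k$ and $|f_j-f_k|\le C'y_k$ for $k\le j\le k+2M$. This proves (3.4) for $l\le k+2M$, with $C_1=(M+1)/c_2$ and $C_2$ large enough.

For larger $l$, sum (3.5) over $k+M\le i\le l-M-1$:

$$c_2\sum_{j=k+2M+1}^ly_j\le(M+1)(F_{k+M}-F_l)\le(M+1)(f_k+C'y_k-f_l).$$

Adding the first $2M+1$ terms gives (3.4). Summability follows by taking $k=0$. □

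For a monotone method with a gradient-scaled radius, this summability is proved in [17, Corollary 3.3]. We need (3.4) mainly for the next lemma. It shows that, near a stationary point, a large increase of the gradient cannot be undone by any bounded choice of the later matrices.

**Lemma 3.4.** *Let Assumption 3.1 hold and let $x_*$ be stationary. There is $C\ge2$ with the following property. For every sufficiently large $N$ there is $r>0$ such that only finitely many $k$ satisfy*

$$\|x_k-x_*\|\le r\quad\text{and}\quad y_{k+N}\ge2CNy_k. \tag{3.7}$$

*Proof.* Let $A=\nabla^2f(x_*)$, and let $a$ be the norm of its pseudoinverse. Then $|s^TAs|\le a\|As\|^2$ for all $s$. Put

$$C=2+4C_0^2C_1^2+2C_2+3C_1a .$$

Let $N$ satisfy $(1+\frac1{2C})^N\ge4C^2N$. Choose $\theta>0$ with $NC_1C_0^2(\theta+3a\theta^2)\le\frac14$. Choose $r$ so that $\|\nabla^2f-A\|\le\theta$ on the closed ball $U$ of radius $2r$ about $x_*$.

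Suppose first that $x_k,\dots,x_{k+2N}\in U$. For $k\le l\le k+2N$ put $s=x_l-x_k$ and $S_l=\sum_{j=k}^ly_j$. Then

$$\|s\|^2\le2NC_0^2S_l,\qquad \|As\|\le\|g_k\|+\|g_l\|+\theta\|s\| .$$

Taylor's theorem at $x_k$ therefore gives

$$f_k-f_l\le\|g_k\|\|s\|+\tfrac32a(y_k+y_l)+\tfrac12(\theta+3a\theta^2)\|s\|^2 .$$

Insert this into (3.4). The last term contributes at most $S_l/4$, and

$$C_1\|g_k\|\|s\|\le S_l/4+2NC_0^2C_1^2y_k .$$

We obtain

$$S_l\le C(Ny_k+y_l). \tag{3.8}$$

Suppose in addition that $y_{k+N}\ge2CNy_k$. For $k+N\le l\le k+2N$ we then have $CNy_k\le S_l/2$, so (3.8) gives $S_l\le2Cy_l$. Hence $S_l\ge(1+\frac1{2C})S_{l-1}$ for $k+N<l\le k+2N$, and

$$y_{k+2N}\ge\frac{S_{k+2N}}{2C}\ge\frac1{2C}\Big(1+\frac1{2C}\Big)^Ny_{k+N}\ge2CNy_{k+N}. \tag{3.9}$$

Now suppose that infinitely many $k$ satisfy (3.7). By Lemma 3.3 we can take one with

$$\sup_{j\ge k}\|g_j\|\le r/(2C_0NQ^N).$$

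Put $z_i=\|g_{k+iN}\|$. We claim that $z_{i+1}^2\ge2CNz_i^2$ for all $i$. This is true for $i=0$. If it holds for $i=0,\dots,m$, then $z_{i+1}\ge2z_i$ for these $i$, and by (3.1)

$$\sum_{j=k}^{k+(m+2)N-1}\|x_{j+1}-x_j\|\le C_0NQ^N\sum_{i=0}^{m+1}z_i\le2C_0NQ^Nz_{m+1}\le r .$$

Thus $x_k,\dots,x_{k+(m+2)N}\in U$. Applying (3.9) with $k+mN$ in place of $k$ proves the claim for $i=m+1$.

Since $z_0>0$, the claim gives $z_i\to\infty$. This contradicts Lemma 3.3. □

Next we describe the trial step for two kinds of model with negative curvature. Both statements hold for every nonzero gradient.

**Lemma 3.5.** *Let $\delta=\delta_k(\tau_k)$.*

*(a) If $B_k$ has a negative eigenvalue and no eigenvalue in $(-\beta/2,\beta/2)$, then $\delta^TB_k\delta\le-7\kappa^2\varepsilon\Delta_k^2$.*

*(b) Let $0<\xi\le\frac1{10}$ and $0<\zeta\le\beta\xi^2/4$. Let $R$ be symmetric, with $Rv=-\zeta v$ for a unit vector $v$, and with its other $n-1$ eigenvalues at least $\beta$. If $\|B_k-R\|<\zeta$, then, after replacing $v$ by $-v$ if necessary,*

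$$v^Tg_k\le\xi\|g_k\|\quad\text{and}\quad\|\delta-\rho v\|\le\frac\rho4\quad\text{for some }\rho\ge\frac{2\|g_k\|}{3\kappa^2\varepsilon}. \tag{3.10}$$

*Proof.* In both cases (2.2) shows that $d_1<0$ and that every nonnegative $d_i$ is at least $\beta/(2\kappa^2)=8\kappa^2\varepsilon$. Split $\Gamma_k(\tau_k)=\widehat\delta_++\widehat\delta_-$ along the positive and negative eigenspaces of $D_k$. Since $0\le\varphi_t(d)\le1/d$ for $d>0$, (2.4) gives

$$\|D_k\widehat\delta_+\|\le\varepsilon\Delta_k,\qquad \|\widehat\delta_+\|\le\frac{\Delta_k}{8\kappa^2},\qquad \|\widehat\delta_-\|^2\ge\frac{63}{64}\Delta_k^2. \tag{3.11}$$

(a) The negative $d_i$ are at most $-8\kappa^2\varepsilon$. Hence

$$\delta^TB_k\delta=\widehat\delta_+^TD_k\widehat\delta_++\widehat\delta_-^TD_k\widehat\delta_-\le\big(\tfrac18-\tfrac{63}8\kappa^2\big)\varepsilon\Delta_k^2\le-7\kappa^2\varepsilon\Delta_k^2 .$$

(b) Only $d_1$ is negative, so $\widehat\delta_-=su^1$ for a scalar $s$. We have $s\widehat g_k^1\le0$, because $s=-\varphi_t(d_1)\widehat g_k^1$ if $\tau_k<1$, and $\widehat g_k^1=0$ otherwise.

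Write $W_k^T\widehat\delta_-=\rho w$ with $\rho>0$ and $\|w\|=1$. Then $w^Tg_k\le0$ and $w^TB_kw<0$. By (2.1) and (3.11),

$$\rho\ge\frac{0.99\,\Delta_k}{\kappa}\ge\frac{0.99\,\|g_k\|}{\kappa^2\varepsilon},\qquad \|\delta-\rho w\|\le\frac{\Delta_k}{8\kappa}\le\frac\rho7 .$$

Furthermore,

$$\beta\big(1-(v^Tw)^2\big)-\zeta\le w^TRw<\zeta .$$

Choose the sign of $v$ so that $v^Tw\ge0$. Then

$$\|w-v\|^2\le2\big(1-(v^Tw)^2\big)\le4\zeta/\beta\le\xi^2 .$$

This gives (3.10), since $\frac17+\frac1{10}<\frac14$. □

We say that a matrix $R$ *persists at* $x_*$ if, for every $N$ and every $\theta>0$, there are infinitely many $k$ such that

$$\|x_j-x_*\|<\theta\quad\text{and}\quad\|B_j-R\|<\theta\qquad(k\le j<k+N).$$

**Lemma 3.6.** *Let Assumption 3.1 hold, let $x_*\in L(x_0)$ be a strict saddle, and put $A=\nabla^2f(x_*)$. There is a symmetric $R$ with $\|R-A\|\le\sigma_0$ that does not persist at $x_*$.*

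*Proof.* Let $-\mu<0$ be the least eigenvalue of $A$, with unit eigenvector $v$. We obtain $R$ by changing eigenvalues of $A$ in an orthonormal eigenbasis containing $v$.

*Case 1: $\mu>\beta$.* Replace each eigenvalue in $[-\beta,\beta]$ by $\beta$. Put $c=1$.

*Case 2: $\mu\le\beta$.* Put

$$c=\frac{\mu}{8\kappa^2\varepsilon},\qquad \xi=\min\{c,\tfrac1{10}\},\qquad \zeta=\min\{\mu,\beta\xi^2/4\}.$$

Replace the eigenvalue belonging to $v$ by $-\zeta$, and each other eigenvalue $\lambda$ by $\max\{\lambda,\beta\}$.

In both cases $R-A$ is positive semidefinite and $\|R-A\|\le2\beta=\sigma_0$. Choose $\theta>0$ with

$$\theta\le\varepsilon,\qquad \theta C_0\le c,\qquad \theta C_0^2\le(1-\eta)c_1,$$

and with $\theta\le\zeta$ in Case 2. Choose $r'>0$ so that $\|\nabla^2f-A\|\le\theta$ within distance $Qr'$ of $x_*$.

Consider an iteration $j$ with

$$\|x_j-x_*\|<r',\qquad \|B_j-R\|<\theta, \tag{3.12}$$

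and put $\delta=\delta_j(\tau_j)$. Since $\|g_j\|\le K\|x_j-x_*\|$, the point $x_j+\delta$ lies within $Qr'$ of $x_*$. Therefore

$$f(x_j+\delta)-\widehat q_j(\Gamma_j(\tau_j))\le\tfrac12\delta^T(A-R)\delta+\theta\|\delta\|^2\le(1-\eta)c_1y_j .$$

By (3.3), $x_{j+1}=x_j+\delta$, and so

$$\|g_{j+1}-g_j-A\delta\|\le\theta\|\delta\|\le c\|g_j\|. \tag{3.13}$$

In Case 1, Lemma 3.5 (a) and $\|\delta\|\le\kappa\Delta_j$ give

$$\delta^TA\delta\le\delta^TB_j\delta+\theta\|\delta\|^2\le-6\kappa^2\varepsilon\Delta_j^2 .$$

Hence $\|A\delta\|\ge6\kappa\varepsilon\Delta_j=6\kappa\|\widehat g_j\|\ge6\|g_j\|$. By (3.13), $\|g_{j+1}\|\ge4\|g_j\|$.

In Case 2, take the sign of $v$ from Lemma 3.5 (b). Then

$$-v^Tg_j\ge|v^Tg_j|-2c\|g_j\|,\qquad -v^TA\delta=\mu v^T\delta\ge\tfrac34\mu\rho\ge4c\|g_j\| .$$

With (3.13) this yields

$$|v^Tg_{j+1}|\ge|v^Tg_j|+c\|g_j\|\ge(1+c)|v^Tg_j| .$$

These last inequalities do not depend on the sign of $v$.

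Thus, in both cases, if (3.12) holds for $k\le j<k+N$, then

$$\|g_{k+N}\|\ge c(1+c)^{N-1}\|g_k\| .$$

Take $N$ large enough for Lemma 3.4 and such that $c^2(1+c)^{2N-2}\ge2CN$. If $R$ persisted at $x_*$, then (3.7) would hold for infinitely many $k$, which is impossible. □

We can now prove the main result.

**Theorem 3.7.** *Let $f$ and $x_0$ satisfy Assumption 3.1 (i) and (ii), and let $\{Z_j\}_{j\in J}$ be rich. Let Algorithm 2.1 use Rule A, B or C, with uniformly bounded matrices on the free iterations. Suppose that it does not stop at a stationary point. Then $\{B_k\}$ is bounded, $\sum_k\|g_k\|^2<\infty$, and the following hold.*

*(A) Under Rule A, $\{x_k\}$ does not converge to a strict saddle $x_*$ satisfying*

$$\|H(x_*)-\nabla^2f(x_*)\|+\sigma_0\le\sigma. \tag{3.14}$$

*(B) Under Rule B, no strict saddle satisfying (3.14) is a limit point of $\{x_k\}$. In particular, if $H=\nabla^2f$ and $\sigma\ge32\kappa^4\varepsilon$, every limit point is second-order stationary.*

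*(C) Under Rule C, every limit point is second-order stationary.*

*Proof.* By Lemma 3.2, the iterates stay in the compact set $L(x_0)$ and $\chi_k\le K$. So $H(x_k)$ is bounded, and $\sigma_k$ increases to a limit $\sigma_\infty\le\sigma_0+2K$. Assumption 3.1 (iii) therefore holds, and Lemma 3.3 gives the summability. In particular, all limit points are stationary.

(A) Suppose $x_k\to x_*$. By richness and the continuity of $H$, every matrix $H(x_*)+\sigma Z$ with $Z$ symmetric and $\|Z\|\le1$ persists at $x_*$. Under (3.14), these include all symmetric matrices within $\sigma_0$ of $\nabla^2f(x_*)$. By Lemma 3.6, $x_*$ is not a strict saddle.

(B) Let $x_*$ be a limit point. We claim that, for all symmetric $Z$ with $\|Z\|\le1$, all $\theta>0$ and all $N$, there are infinitely many $k$ with

$$\|x_j-x_*\|<\theta,\quad \nu_j\in J,\quad \|Z_{\nu_j}-Z\|<\theta\qquad(k\le j<k+N). \tag{3.15}$$

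Suppose first that the counter is reset only finitely often. Then, for some $k_0$, we have $\nu_k=k-k_0$ and $\|g_k\|\le(k-k_0)^{-2}$ for all $k>k_0$. By (3.1) the iterates converge, and (3.15) follows from richness.

Otherwise the indices split into finite stages $[k',k'']$, where $\nu_k=k-k'$ on the stage and $\nu_{k''+1}=0$. Let $G=\sup_{k\ge k'}\|g_k\|$, which tends to zero as $k'\to\infty$. By (2.7), $k''-k'>G^{-1/2}$, so the lengths of the stages tend to infinity. The diameter of $\{x_{k'},\dots,x_{k''}\}$ is at most

$$C_0\sum_{k=k'}^{k''-1}\|g_k\|\le C_0\Big(G+\sum_{\nu\ge1}\min\{G,\nu^{-2}\}\Big),$$

which tends to zero. Hence infinitely many stages lie entirely within distance $\theta$ of $x_*$.

By richness, fix $N$ consecutive indices $i\in J$ with $\|Z_i-Z\|<\theta$. The counter runs through them in every sufficiently late stage. This proves (3.15).

It follows that every $H(x_*)+\sigma Z$ with $\|Z\|\le1$ persists at $x_*$, and we conclude as in (A).

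(C) Let $x_*$ be a limit point and put $A=\nabla^2f(x_*)$. The proof of (3.15) applies unchanged. Since $\sigma_k\to\sigma_\infty$, every symmetric matrix of norm at most $\sigma_\infty$ persists at $x_*$. By Lemma 3.6 it suffices to show that

$$\sigma_\infty\ge\sigma_0+\|A\|. \tag{3.16}$$

Let $v$ be a unit eigenvector of $A$ whose eigenvalue has modulus $\|A\|$. The matrix

$$R=\beta(I-vv^T)-\frac{\beta}{400}vv^T$$

has norm at most $\beta\le\sigma_\infty$, so it persists at $x_*$. Hence there is a subsequence along which $x_k\to x_*$ and Lemma 3.5 (b) applies with $\xi=\frac1{10}$.

By (3.10), the angle $\psi$ between $\delta=\delta_k(\tau_k)$ and the line spanned by $v$ satisfies $\sin\psi\le\frac14$. Since $\delta\to0$, along this subsequence

$$\chi_k=\frac{|\delta^TA\delta|}{\|\delta\|^2}+o(1)\ge(\cos^2\psi-\sin^2\psi)\|A\|+o(1)\ge\tfrac78\|A\|+o(1).$$

Now (2.7) gives (3.16). □

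**Remark 3.8.** 1) If $J$ has density zero, so does the set of iterations with prescribed matrices. For Rules B and C this holds because either the counter is eventually never reset or the stage lengths tend to infinity. The freedom in [21, Theorem 3.6] is then kept on a set of iterations of density one.

2) In (A) and (B), the prescribed matrices are needed only while $x_k$ lies in some neighbourhood of $x_*$.

For analytic functions the counter can be dispensed with, and the local rate of Newton's method can be kept. Unlike [21, Theorem 3.7], the next result does not assume that the iterates converge. That part of its proof is the usual Łojasiewicz argument; see [2], and [15] for nonmonotone methods.

**Theorem 3.9.** *Let $f$ be real analytic with $L(x_0)$ bounded, and let $\{Z_k\}_{k\ge0}$ be rich. Take $B_k=\nabla^2f(x_k)$ if this matrix is positive semidefinite, and $B_k=\nabla^2f(x_k)+\sigma_0Z_k$ otherwise. Then Algorithm 2.1 either stops at a stationary point or converges to a second-order stationary point $x_*$. In the latter case, if $\lambda_1(\nabla^2f(x_*))>\kappa^2\varepsilon$, the convergence is Q-quadratic.*

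*Proof.* Let the run be infinite. Assumption 3.1 holds by Lemma 3.2. Put $f_*=\lim F_k$ and $e_k=F_k-f_*$. By (3.5), $e_k>0$. By (3.6) and Lemma 3.3, $f_k\to f_*$.

The Łojasiewicz inequality (see [2]) says that each point $\bar x$ has a neighbourhood on which $|f(x)-f(\bar x)|^\vartheta\le K'\|\nabla f(x)\|$, for some $\vartheta\in(0,1)$ and $K'>0$. The set of limit points is compact, so one pair $\vartheta,K'$ gives $|f_k-f_*|^\vartheta\le K'\|g_k\|$ for all large $k$. With (3.1), this yields $e_k^\vartheta\le K'Q^M\|g_{k-M}\|$ for large $k$.

By concavity and (3.5), there is $c_3>0$ such that, for large $k$,

$$e_k^{1-\vartheta}-e_{k+M+1}^{1-\vartheta}\ge c_3\frac{\|g_{k+M+1}\|^2}{\|g_{k-M}\|}\ge c_3\big(2\|g_{k+M+1}\|-\|g_{k-M}\|\big).$$

Summing gives $\sum_k\|g_k\|<\infty$, so by (3.1) the iterates converge to some $x_*$. By Theorem 3.7 (A) and Remark 3.8, $x_*$ is second-order stationary.

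If $\lambda_1(\nabla^2f(x_*))>\kappa^2\varepsilon$, then for large $k$ we have $B_k=\nabla^2f(x_k)$ and, by (2.2), $d_1>\varepsilon$. The Newton point then lies in the trust region. The model error there is $o(y_k)$, so (3.3) shows that it is accepted. The iteration is eventually Newton's method, which converges Q-quadratically. □

## 4. An Example

The following example shows that Assumption 3.1 alone does not give a second-order conclusion. It also shows that the term $\sigma_0$ in (3.14) has the right order in $\varepsilon$.

**Proposition 4.1.** *Let $n=2$ and $\underline\sigma=(1-\eta)\varepsilon/(8\kappa^2)$. There is a $C^\infty$ function $f$, with bounded level sets and a nondegenerate saddle at the origin, that has the following property. For every sequence of symmetric matrices with $\|E_k\|\le\underline\sigma$, there is a starting point from which Algorithm 2.1, with $B_k=\nabla^2f(x_k)+E_k$, generates an infinite sequence converging to the origin. Along this run $\nu_k=k$.*

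*Proof.* Put

$$h_1=\frac1{3\kappa^2\varepsilon},\quad h_2=\frac{3\kappa^2}{\varepsilon},\quad \bar w=\frac{h_1}{2h_2},\quad \lambda=\min\Big\{\underline\sigma,\frac1{4h_2}\Big\},\quad \mu=\frac{\lambda\bar w^2}4 .$$

Let $A=\operatorname{diag}(\lambda,-\mu)$, and let $f$ be a smooth coercive function equal to $\frac12x^TAx$ on the unit disc. We first study the algorithm on the quadratic itself.

Here $\|D_k\|\le2\kappa^2\underline\sigma\le\varepsilon/4$, so $\Delta_k=\|\widehat g_k\|/\varepsilon$. For $t\le2/\varepsilon$, the eigenvalues of $\varphi_t(D_k)$ lie in $[te^{-1/2},te^{1/2}]$. The path therefore meets the boundary at a unique $t<2/\varepsilon$. For fixed $k$, this $t$ is a continuous function of the direction of $g_k$.

At this $t$, the number $1/\varepsilon$ lies between the extreme eigenvalues of $\varphi_t(D_k)$. Both eigenvalues thus lie in $[1/(3\varepsilon),3/\varepsilon]$. So the trial step is $\delta=-Sg_k$, where $S=W_k^T\varphi_t(D_k)W_k$ has its eigenvalues in $[h_1,h_2]$.

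The model decrease is at least $(\frac13-\frac18)\|\widehat g_k\|^2/\varepsilon$. The model error is

$$-\tfrac12\delta^TE_k\delta\le(1-\eta)\|\widehat g_k\|^2/(16\varepsilon).$$

Hence every trial step is accepted, and $g_{k+1}=g_k-ASg_k$.

Write $g_k=p(1,w)^T$ with $p>0$ and $|w|\le\bar w$. Put $m=S_{11}+S_{12}w$, so that $h_1/2\le m\le2h_2$. Then $g_{k+1}=p_+(1,w_+)^T$, where

$$\frac{p_+}p=1-\lambda m\in\Big[\frac12,\ 1-\frac{\lambda h_1}2\Big],\qquad w_+-w=\frac{\lambda mw+\mu(S_{12}+S_{22}w)}{1-\lambda m}. \tag{4.1}$$

At $w=\pm\bar w$ we have

$$|\lambda mw|\ge\lambda\bar w^2h_2>2\mu h_2\ge\mu|S_{12}+S_{22}w| ,$$

so $w_+-w$ has the sign of $w$. For each $k$, the continuous map $w\mapsto w_+$ therefore sends $[-\bar w,\bar w]$ onto a set containing that interval.

Consequently, the initial slopes in $[-\bar w,\bar w]$ whose first $k$ images stay in this interval form a nonempty compact set. These sets are nested, so some initial slope stays in the interval for all $k$. By (4.1), the corresponding gradients are nonzero and tend to zero geometrically, and so do the points $x_k=A^{-1}g_k$.

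Finally, take the initial $p$ so small that $\|x_k\|<1$ and $k^2\|g_k\|\le1$ for all $k$. The run is then also a run for $f$, and the counter is never reset. □

The case $E_k=0$ is the exact Hessian version tested in [21]. The proposition also shows that Rules A and B with $H=\nabla^2f$ can fail whenever $\sigma\sup_j\|Z_j\|\le\underline\sigma$, however the $Z_j$ are chosen.

## 5. Conclusions

Under the original assumptions on $f$, and with $\eta<1$, the method of Zhou and Sun has only second-order stationary limit points on every infinite run, provided the model matrices follow Rule C on a sparse set of iterations. Neither the radius nor the acceptance tests have to change. For fixed perturbations of the exact Hessian in the plane, the critical size is of order $\varepsilon$. A rich sequence of amplitude $32\kappa^4\varepsilon$ lets no infinite run converge to a strict saddle, whereas every sequence bounded by $(1-\eta)\varepsilon/(8\kappa^2)$ lets some run do so.

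The results are asymptotic. The constant $\kappa$ may be large in high dimension, the wait for a suitable stretch of a rich sequence may be very long, and we make no claim about complexity or numerical performance. A run that lands exactly on a saddle stops there, because its radius is zero. We do not know whether the counter can be removed from Theorem 3.7 (B) for general $C^2$ functions.
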